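# Safe Reinforcement Learning with Imperfect Safe Actions: Minimax Regret on General State Spaces with Stochastic Stopping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of a nonlinear stochastic system that may hit a forbidden set with probability at most $p$ in every episode. Existing regret bounds for such constraints grow like $1/p$. We determine the optimal dependence on $p$ and show that it is governed by the reliability of the safe action. Suppose that the unknown part of the dynamics is linear in $d$ features, the expected stopping time is at most $\mathscr T$, and an informative recovery policy fails with probability at most $\rho\in[p,1]$. For every noise law with finite Fisher information and all large $K$, the minimax regret over $K$ episodes is, up to one factor $\log(K\mathscr T)$,

$$\Gamma\, d\sqrt K,\qquad \Gamma=\max_{p/\mathscr T\le u\le \rho}\frac{I(u)}{\sqrt{up}} .$$

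Here $I(u)$ is the largest rate at which a shift of the noise can change the probability of an event of probability at most $u$. For Gaussian noise, $\Gamma$ is of order $\sqrt{\log(1/p)}$ with a reliable safe action, and of order $p^{-1/2}$ with only a safe baseline policy. The upper bound comes from a randomized shield that makes any policy that is $p$-safe for one model $p$-safe for a whole confidence set.

## I. INTRODUCTION

Safety-critical systems are specified by very small failure probabilities, such as $10^{-6}$ or $10^{-9}$ per mission. A reinforcement learning (RL) agent that respects such a specification while it learns will usually never observe a failure. It must infer its risk from ordinary trajectories. However, the risk is determined by rare trajectories, along which a learned model may be poor. This raises two questions. Can a nearly optimal safe policy be learned in far fewer than $1/p$ episodes, and what must the agent know in advance to do so?

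*Related literature:* We use the notion of $p$-safety [3]. Mazumdar, Wisniewski and Bujorianu [1] gave an algorithm that is $p$-safe in every episode for finite Markov decision processes (MDPs) with a stochastic stopping time. They assume a known safe action at the states adjacent to the forbidden set, and use it to construct a safe baseline policy. They leave open regret bounds and large state spaces. Their later paper [2] proves regret bounds for finite MDPs and allows the safe action a small risk.

Most work on safety in every episode assumes only a baseline policy. The regret bounds for finite constrained MDPs [4]–[6] and for linear ones [7] are inversely proportional to the baseline's safety margin. For general costs, an inverse-margin factor is unavoidable [8], [9]. Under $p$-safety the margin is at most $p$, so these bounds say nothing until $K$ exceeds $p^{-2}$. For continuous systems, [10], [11] add a penalty for model uncertainty to the cost, and this penalty must fit within the safety budget.

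Switching to a backup controller is an established idea [11]–[14]. Unconstrained regret bounds for nonlinear systems with linear features appear in [15], and nearly horizon-free bounds based on the Hellinger distance appear in [16]. Rare-event probabilities were compared across models through Rényi divergences in [17]. Such divergences involve exponential moments of the model error, whereas online learning controls only its average.

*Contributions:* We show that the safe action of [1] can be worth exponentially more than the baseline policy constructed from it, and we determine its value for every level of reliability.

- We construct a shield that transfers $p$-safety from a nominal model to every model in a confidence set. The loss of reward depends only on the *average* model uncertainty along the trajectories that are run (Theorem 1).
- We obtain a learning algorithm for general state spaces and model classes that is $p$-safe in every episode (Theorem 2). It competes with all $p$-safe policies. It needs no continuity or stability of the dynamics, no regularity of the forbidden set, and no almost sure bound on the stopping time.
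- We prove a lower bound for every noise law with finite Fisher information (Theorem 3). With linear features, the two bounds match in $p,\rho,\mathscr T,d,K$ up to a factor $\log(K\mathscr T)$ (Corollary 1).
- For Gaussian noise and a reliable, informative safe action, every term of the regret bound is logarithmic in $1/p$.

These are statistical results. As in [15], planning in a given model is done by an oracle.

Section II formulates the problem. Section III contains the shield and the learning algorithm, and Section IV the lower bound. Section V gives examples, and Section VI concludes.

## II. BACKGROUND AND PROBLEM FORMULATION

The state space $\mathcal X$ and the action space $\mathcal A$ are Borel spaces. All suprema and selections below are assumed measurable. As in [1], $\mathcal X$ consists of a taboo set $H$, a forbidden set $U$ and a target set $E$. An episode starts at $\bar x\in H$ and ends at the hitting time $\tau$ of $U\cup E$. For $t<\tau$,

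$$Y_t=f(X_t,A_t)+\xi_t\in\mathbb R^n,\qquad X_{t+1}\sim G(\cdot\mid X_t,A_t,Y_t).\tag{1}$$

The kernel $G$ is known, the noises $\xi_t$ are independent with a known density $q$, and $Y_t$ is observed. The true function $f^*$ is an unknown member of a known class $\mathcal F$. The basic example is $X_{t+1}=f_0(X_t,A_t)+f^*(X_t,A_t)+\xi_t$ with $f_0$ known. The kernel $G$ also allows clocks, discrete modes and noiseless coordinates.

A policy may randomize and may use the history of the current episode. For a known reward $r$, let

$$S^f_\pi(x)=\mathbb P^{x,f}_\pi[X_\tau\in U],\qquad J^f_\pi=\mathbb E^{\bar x,f}_\pi\sum_{t<\tau}r(X_t,A_t).$$

The policy $\pi$ is *$p$-safe* for $f$ if $S^f_\pi(\bar x)\le p$.

**Assumption 1.** The total reward of an episode lies in $[0,1]$. For a known integer $\mathscr T\ge2$, we have $\mathbb E^{\bar x,f}_\pi\tau\le\mathscr T$ for all $\pi$ and all $f\in\mathcal F$.

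**Assumption 2.** The noise has finite Fisher information, that is, $\sqrt q\in W^{1,2}(\mathbb R^n)$. For a unit vector $v$, let $s_v=-\langle v,\nabla q\rangle/q$. The units are chosen so that $\mathbb E\,s_v(\xi)^2\le1$ for all $v$.

**Assumption 3.** For known $\rho\in[p,1]$ and $\Lambda\ge1$, the agent has:

i) a baseline policy $\pi^S$ with $S^f_{\pi^S}(\bar x)\le p/2$ for all $f\in\mathcal F$;

ii) for each $(x,a)\in H\times\mathcal A$, a *recovery policy* $\pi_{x,a}$ with $S^f_{\pi_{x,a}}(x)\le\rho$ for all $f\in\mathcal F$, whose first action $A'$ satisfies

$$\mathbb E\big[u\wedge|(f-f')(x,A')|^2\big]\ge\Lambda^{-1}\big(u\wedge|(f-f')(x,a)|^2\big)\qquad\text{for all }u>0,\ f,f'\in\mathcal F.\tag{2}$$

The policy $\pi_{x,a}$ is used when the action $a$ is refused at $x$. Condition (2) says that the replacement action reveals something about the refused one.

**Remark 1.** Part ii) always holds with $\rho=\Lambda=1$, by executing $a$ itself. This is the usual setting, in which only a baseline policy is known.

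The safe actions of [1] give a policy of zero risk from every taboo state, so any $\rho\ge p$ is allowed. The constant $\Lambda$ can then be chosen as follows.

- If the unknown term $f$ depends only on the state, then $\Lambda=1$.
- Suppose that $f$ is affine in the action and that, for some $\alpha\in(0,1]$, all actions $a_\alpha=a^{safe}+\alpha(a-a^{safe})$ are safe. An affine map $g$ satisfies $|g(a)|\le(2/\alpha)\max\{|g(a_0)|,|g(a_\alpha)|\}$. Choosing $A'$ uniformly from $\{a_0,a_\alpha\}$ therefore gives $\Lambda=8/\alpha^2$.
- In general, executing $a$ with probability $\rho$ and acting safely afterwards gives $\Lambda=1/\rho$.

**Definition 1 (Noise profile).** For $u\ge0$, let

$$I(u)=\sup\big\{\mathbb E[g(\xi)s_v(\xi)]:\ 0\le g\le1,\ \mathbb E g(\xi)\le u,\ |v|=1\big\},\qquad \Gamma=\max_{p/\mathscr T\le u\le\rho}\frac{I(u)}{\sqrt{up}} .$$

The function $I$ is nondecreasing. Rescaling $g$ shows that $I(u)/u$ is nonincreasing. Thus $I$ is continuous on $(0,\infty)$, and the maximum is attained. Moreover, $0<I(u)\le\sqrt u$ for $u>0$. We write

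$$\bar\Gamma=\max\{\Gamma,\sqrt{\rho/p}\},\qquad \eta=p/\rho\le1,\qquad\gamma=\bar\Gamma\sqrt\eta\ge1 .$$

Since $I(\rho)\ge\rho I(1)$, we have $\Gamma\le\bar\Gamma\le\Gamma/I(1)$.

Let $Q_\theta$ be the law of $\theta+\xi$, and write $Pg=\int g\,dP$. The Hellinger distance is given by $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $1-\mathsf h^2/2$ is called the affinity. Assumption 2 has the following standard consequences: $\mathbb E s_v(\xi)=0$, and for bounded $g$,

$$\frac{d}{dt}Q_{\theta+tv}\,g=\mathbb E[g(\theta+tv+\xi)s_v(\xi)],\qquad \mathsf h(Q_\theta,Q_{\theta'})\le\frac{|\theta-\theta'|}{2},\tag{3}$$

where the derivative is continuous in $t$. For $0\le g\le1$,

$$|Pg-P'g|\le\mathsf h(P,P'),\qquad Pg\le2P'g+2\mathsf h^2(P,P').\tag{4}$$

If the conditional laws at stage $i$ of two sequential experiments always have affinity at least $a_i$, then their joint laws have affinity at least $\prod_i a_i$. The letter $C$ denotes an absolute constant.

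**Problem $\mathcal P$:** Choose policies $\tilde\pi_1,\dots,\tilde\pi_K$, each from the data of earlier episodes. With high probability all of them must be $p$-safe for $f^*$. Subject to this, minimize

$$\mathcal R(K)=\sum_{k=1}^K\big(J^*-J^{f^*}_{\tilde\pi_k}\big),\qquad J^*=\sup\{J^{f^*}_\pi:\ S^{f^*}_\pi(\bar x)\le p\}.$$

## III. SAFE POLICY LEARNING

We track the nominal probability of a future failure, increased by $\rho$. A model error can give this quantity an upward drift. We cancel the drift by switching to recovery with a small probability at each step. The tracked quantity starts below $\rho+p$ on average and never falls below $\rho$. Its total fluctuation is therefore small, which will make switches rare.

### A. Sensitivity of the Safety Function

We begin by bounding the drift in one step in terms of the fluctuation in that step.

**Lemma 1.** Let $R:\mathbb R^n\to[0,2/\rho]$ satisfy $Q_{\theta_0}R=1$, and let $m=Q_{\theta_0}(\sqrt R-1)^2$. If $\gamma\epsilon\le1/2$, then

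$$\sup_{|\theta-\theta_0|\le\epsilon}Q_\theta R-1\le6\gamma\epsilon\sqrt{m+\eta/\mathscr T}+6\gamma^2\epsilon^2 .$$

*Proof.* Let $0\le g\le2/\rho$ and $m'=Q_\theta g\le4$. We claim that

$$\mathbb E[g(\theta+\xi)s_v(\xi)]\le\frac2\rho I\Big(\frac{\rho m'}2\Big)\le2\gamma\sqrt{m'+\eta/\mathscr T}.\tag{5}$$

The first inequality is Definition 1. For the second, put $u=\rho m'/2$ and recall that $\Gamma\sqrt\eta\le\gamma$.

- If $u\le p/\mathscr T$, use $I(u)\le I(p/\mathscr T)\le\Gamma p/\sqrt{\mathscr T}$.
- If $p/\mathscr T\le u\le\rho$, use $I(u)\le\Gamma\sqrt{up}$.
- If $u\ge\rho$, use $I(u)\le uI(\rho)/\rho\le\gamma u$ and $m'/2\le\sqrt{m'}$.

When $m'\le2$, the middle term of (5) is also at most $2I(\rho)/\rho\le2\gamma$.

Fix a unit vector $v$ and let $\psi=(\sqrt R-1)^2$. For $0\le t\le\epsilon$, define

$$F(t)=Q_{\theta_0+tv}R,\qquad \mu(t)=\sqrt{Q_{\theta_0+tv}\psi+\eta/\mathscr T}.$$

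We have $F(0)=1$, and $F'\le2\gamma$ as long as $F\le2$. Hence $F\le2$ on $[0,\epsilon]$. Since $\psi\le\max\{1,R\}$, it follows that $\psi\le2/\rho$ and $Q_{\theta_0+tv}\psi\le3$.

In the rest of the proof, $\psi$ and $R$ are evaluated at $\theta_0+tv+\xi$. Apply (5) to $\psi\mathbf 1\{s_v>0\}$ in the direction $v$, and to $\psi\mathbf 1\{s_v<0\}$ in the direction $-v$. This gives $\mathbb E[\psi|s_v|]\le4\gamma\mu(t)$. By (3), $|\mu'|\le2\gamma$.

Finally, $|R-1|\le\psi+2\sqrt\psi$. By the Cauchy–Schwarz inequality,

$$F'(t)=\mathbb E[(R-1)s_v]\le4\gamma\mu(t)+2\mu(t)\le6\gamma\big(\mu(0)+2\gamma t\big).$$

Integration in $t$ completes the proof. ∎

### B. Safe Policy Design

Fix a set $\mathcal C\subset\mathcal F$, a nominal model $\hat f\in\mathcal C$, and a policy $\pi$ that is $p$-safe for $\hat f$. The *width* of $\mathcal C$ is

$$\epsilon(x,a)=\sup_{f,f'\in\mathcal C}|f(x,a)-f'(x,a)|.$$

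Suppose that $\pi$ proposes $A_t$ at time $t$, and put $\epsilon_t=\epsilon(X_t,A_t)$. Let $W_t$ be $\rho$ plus the probability of ending in $U$ when the present history is continued with $A_t$, and then with $\pi$, in the model $\hat f$. Let $W_tR_t(y)$ be the same quantity when the continuation begins with $Y_t=y$. These quantities are defined for every history, and

$$W_t\ge\rho,\qquad0\le R_t\le2/\rho,\qquad Q_{\hat f(X_t,A_t)}R_t=1 .$$

Set

$$D_t=\sup\{Q_\theta R_t:\ |\theta-\hat f(X_t,A_t)|\le\epsilon_t\}\ge1 .$$

**Definition 2 (Shield).** The shielded policy $\pi^{sh}$ treats each proposal of $\pi$ as follows.

1. If $\gamma^2\sum_{s\le t}\epsilon_s^2>1/4$, it makes a *forced switch*.
2. Otherwise it *accepts* and executes $A_t$ with probability $1/D_t$, and makes a *random switch* with the remaining probability.

After either kind of switch, it follows $\pi_{X_t,A_t}$ until the episode ends.

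The *record* of a run is its history up to the switch, including the refused proposal, or its whole history if there is no switch. Let $P^f$ be the law of the record in the model $f$, with expectation $\mathbb E^f$. Let $b^f$ be the probability of a switch and $c^f$ that of a forced switch. Writing $\sum^{acc}$ for a sum over accepted steps, put

$$N=\gamma^2\sum\nolimits^{acc}\epsilon_t^2\le\tfrac14,\qquad\nu^f=\mathbb E^fN .$$

A hat indicates $f=\hat f$. The policy $\tilde\pi$ that we deploy tosses a coin at the start of the episode. It runs $\pi^{sh}$ with probability

$$\lambda=\frac1{1+8(\hat b+\hat\nu)/\eta},\tag{6}$$

and $\pi^S$ otherwise. The initial mixing follows [8]. We also use the observation of [9] that $\lambda$ weights both the regret and the information gained.

The next lemma is a form of Hellinger subadditivity (cf. [18]), with a short proof in our case.

**Lemma 2.** For $f,f'\in\mathcal C$, we have $\mathsf h^2(P^f,P^{f'})\le\nu^f$.

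*Proof.* At an accepted step, let $1-h_t$ be the affinity of the two conditional laws of $Y_t$. By (3), $\Sigma:=\sum^{acc}h_t\le N/8\le1/32$. Let $L$ be the product of the likelihood ratios of $f'$ to $f$ over the accepted steps.

Under $P^f$, the variable $\sqrt L/\prod^{acc}(1-h_t)$ is the terminal value of an $L^2$-bounded martingale with mean one. Also, $1/\prod^{acc}(1-h_t)\le1+2\Sigma$. Writing $\mathsf h=\mathsf h(P^f,P^{f'})$, we obtain

$$\frac{\mathsf h^2}2=1-\mathbb E^f\sqrt L\le2\,\mathbb E^f[\Sigma\sqrt L]\le\frac52\,\mathbb E^f\Sigma+\frac{\mathsf h^2}{16}.$$

The last step uses $\sqrt L\le\frac54+(\sqrt L-1)^2$ and $\mathbb E^f(\sqrt L-1)^2\le\mathsf h^2$. Since $\mathbb E^f\Sigma\le\nu^f/8$, the claim follows. ∎

**Lemma 3.** For every $f\in\mathcal C$, we have $S^f_{\pi^{sh}}(\bar x)\le p+2\rho\,b^f$.

*Proof.* Define $\bar W_t$ to be $0$ if a switch occurred before time $t$, to be $\rho+\mathbf 1\{X_\tau\in U\}$ if the episode has ended without a switch, and to be $W_t$ otherwise.

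Consider a proposal that does not force a switch. The kernel $G$ and the policy $\pi$ are the same in all models. Hence the conditional expectation of $\bar W_{t+1}$ under $f$ is

$$\frac{W_t\,Q_{f(X_t,A_t)}R_t}{D_t}\le W_t .$$

A forced switch gives $\bar W_{t+1}=0$. Thus $\bar W$ is a bounded supermartingale with $\mathbb E^f\bar W_0\le\rho+p$. Letting $t\to\infty$ yields

$$\rho(1-b^f)+P^f[\text{no switch},\ X_\tau\in U]\le\rho+p .$$

The probability of failing after a switch is at most $\rho b^f$. Adding the two contributions proves the lemma. ∎

The key estimate is that switches are rare, however long the episode lasts.

**Lemma 4.** We have $\hat b\le2\hat c+17\sqrt{\eta\hat\nu}+84\hat\nu$.

*Proof.* We work in the nominal model. Let $m_t=Q_{\hat f(X_t,A_t)}(\sqrt{R_t}-1)^2$, so that $Q_{\hat f(X_t,A_t)}\sqrt{R_t}=1-m_t/2$. Put $\Phi_t=\sqrt{\bar W_t/\rho}$.

At a proposal that does not force a switch, $\Phi_t\ge1$ and $D_t\ge1$. By Jensen's inequality, the conditional expectation of $\Phi_{t+1}$ is at most

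$$\frac{\Phi_t(1-m_t/2)}{D_t}\le\Phi_t-\frac{m_t}{2D_t}.$$

At all other times $\Phi$ does not increase. Moreover, $\hat{\mathbb E}\Phi_0\le\sqrt{1+\eta}\le1+\eta/2$ and $\hat{\mathbb E}\Phi_\infty\ge1-\hat b$. Since $1/D_t$ is the acceptance probability, summation over $t$ gives

$$\hat{\mathbb E}\sum\nolimits^{acc}m_t\le\eta+2\hat b .\tag{7}$$

At each step, a random switch is $D_t-1$ times as likely as an acceptance. Accepted steps have $\gamma\epsilon_t\le1/2$, and their expected number is at most $\mathscr T$. Lemma 1, the Cauchy–Schwarz inequality and (7) now give

$$\hat b=\hat c+\hat{\mathbb E}\sum\nolimits^{acc}(D_t-1)\le\hat c+6\sqrt{\hat\nu\,(2\eta+2\hat b)}+6\hat\nu .$$

Split the square root, use $6\sqrt{2\hat\nu\hat b}\le\hat b/2+36\hat\nu$, and rearrange. ∎

We can now state the first main result.

**Theorem 1.** Under Assumptions 1–3, the policy $\tilde\pi$ is $p$-safe for every $f\in\mathcal C$. Moreover, for every $f\in\mathcal C$,

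$$J^{\hat f}_\pi-J^f_{\tilde\pi}\le C\big(\bar\Gamma\sqrt{e^f}+\Lambda\bar\Gamma^2e^f\big),\qquad e^f:=\mathbb E^{\bar x,f}_{\tilde\pi}\Big[1\wedge\sum_{t<\tau}\epsilon(X_t,A_t)^2\Big],$$

where the sum runs over the executed actions.

*Proof.* *Safety.* By (4) and Lemma 2, $b^f\le2\hat b+2\hat\nu$. Lemma 3 and (6) give

$$S^f_{\tilde\pi}(\bar x)\le\lambda\big(p+4\rho(\hat b+\hat\nu)\big)+(1-\lambda)\frac p2=p .$$

*Reward.* Let $g$ be the total reward if there is no switch, and zero otherwise. This is a $[0,1]$-valued function of the record. Coupling $\pi$ and $\pi^{sh}$ until the switch shows that $J^{\hat f}_\pi\le\hat Pg+\hat b$. By (4) and Lemma 2, $J^f_{\pi^{sh}}\ge P^fg\ge\hat Pg-\sqrt{\hat\nu}$. Since $1-\lambda=8\lambda(\hat b+\hat\nu)/\eta$,

$$J^{\hat f}_\pi-J^f_{\tilde\pi}\le1-\lambda+\lambda\big(\hat b+\sqrt{\hat\nu}\big)\le\lambda\Big(\frac{9\hat b+8\hat\nu}{\eta}+\sqrt{\hat\nu}\Big).\tag{8}$$

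It remains to express the right side in the model $f$. For a complete run of $\pi^{sh}$ in that model, let $Z=1\wedge\gamma^2\sum_{t<\tau}\epsilon(X_t,A_t)^2$, and let $z$ be its mean. Clearly $\nu^f\le z$.

At a forced switch, either $N>1/8$ or the refused proposal has $\gamma^2\epsilon_t^2>1/8$. In the first case $Z>1/8$. In the second, apply (2) with $u=\gamma^{-2}$ and take the supremum over pairs in $\mathcal C$. This shows that the conditional mean of $Z$ given the record is at least $1/(8\Lambda)$. Hence $c^f\le8\Lambda z$.

By (4) and Lemma 2, $\hat\nu\le4z$ and $\hat c\le18\Lambda z$. Lemma 4 then gives $\hat b\le34\sqrt{\eta z}+372\Lambda z$. Therefore (8) is at most

$$C\Big(\sqrt{\lambda z/\eta}+\Lambda\,\lambda z/\eta\Big).$$

Finally, $\lambda z\le\gamma^2e^f$ and $\gamma^2/\eta=\bar\Gamma^2$. ∎

**Remark 2.** The shield never switches at a pair of zero width. Recovery policies are thus needed only where the dynamics are uncertain.

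### C. $p$-Safe Learning Algorithm

The algorithm shields an optimistic plan. It can use any confidence sets $\mathcal C_k\subset\mathcal F$ built from the episodes before $k$. Let $\epsilon_k$ be the width of $\mathcal C_k$, and let

$$Z_k=1\wedge\sum_{t<\tau_k}\epsilon_k(X_{k,t},A_{k,t})^2 .$$

**Definition 3.** The confidence sets have *complexity* $\mathcal E$ at level $w$ if, whatever policies are used, the following holds with probability at least $1-w$: $f^*\in\mathcal C_k$ for all $k\le K$, and $\sum_kZ_k\le\mathcal E$.

> **Algorithm 1: Shielded optimistic learning**
>
> For $k=1,\dots,K$:
>
> 1. Compute $\mathcal C_k$. If it is empty, run $\pi^S$ and go to the next episode.
> 2. Choose $(\hat f_k,\pi_k)$ to maximize $J^f_\pi$, within $1/K$, subject to $f\in\mathcal C_k$ and $S^f_\pi(\bar x)\le p$.
> 3. Build $\tilde\pi_k$ from $(\mathcal C_k,\hat f_k,\pi_k)$ by Definition 2 and (6).
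> 4. Run $\tilde\pi_k$ and store all triples $(X_t,A_t,Y_t)$.

**Theorem 2.** Let Assumptions 1–3 hold, let the confidence sets have complexity $\mathcal E$ at level $w$, and put $\mathcal E'=\mathcal E+\log(1/w)$. With probability at least $1-w$, every policy used by Algorithm 1 is $p$-safe. With probability at least $1-2w$, in addition,

$$\mathcal R(K)\le C\bar\Gamma\sqrt{K\mathcal E'}+C\Lambda\bar\Gamma^2\mathcal E'+1 .$$

*Proof.* Work on the event of Definition 3. Safety follows from Theorem 1. Step 2 ensures $J^{\hat f_k}_{\pi_k}\ge J^*-1/K$. Let $e_k$ be the conditional mean of $Z_k$ given the earlier episodes. By Theorem 1,

$$\mathcal R(K)\le1+C\bar\Gamma\sqrt{K\sum\nolimits_ke_k}+C\Lambda\bar\Gamma^2\sum\nolimits_ke_k .$$

Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(e_j/2-Z_j)$ is a supermartingale. By Markov's inequality, $\sum_ke_k\le2\sum_kZ_k+2\log(1/w)$ with probability at least $1-w$. ∎

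We next bound $\mathcal E$ for linear features. The arguments are the standard ones for likelihood and least-squares confidence sets (cf. [15], [16], [19]). The bounds do not involve $p$ or $\rho$.

**Lemma 5.** Suppose that $\mathcal F\subset\{\Theta\phi:\|\Theta\|_F\le B\}$, where $B\ge1$ and $\phi:H\times\mathcal A\to\mathbb R^d$ is known with $|\phi|\le1$. Let $\mathsf L=\log(2BK\mathscr T/w)$. There are confidence sets with

i) $\mathcal E\le C_{q,B}\,d^2\mathsf L^2$ for any noise satisfying Assumption 2;

ii) $\mathcal E\le C(1+\sigma^2)\,d(d+n)\mathsf L^2$ if $\langle v,\xi\rangle$ is $\sigma$-sub-Gaussian for every unit vector $v$.

*Proof.* Let $T=\lceil4K\mathscr T/w\rceil$. Except with probability $w/4$, the total number of steps is at most $T$, and we restrict attention to that event. Let $V_k=B^{-2}\mathrm{Id}+\sum\phi\phi^\top$, with the sum over the steps before episode $k$. Suppose that, for some $\beta\ge1$,

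$$\|(\Theta-\Theta')V_k^{1/2}\|_{op}\le\beta\qquad\text{for all }\Theta,\Theta'\in\mathcal C_k\text{ and all }k.\tag{9}$$

Then $Z_k\le\beta^2(1\wedge u_k)$, where $u_k=\sum_t|V_k^{-1/2}\phi_{k,t}|^2$. We have $\det V_{k+1}\ge(1+u_k)\det V_k$ and $1\wedge u\le2\log(1+u)$. Hence $\sum_kZ_k\le2\beta^2d\log(1+B^2T)$. It remains to construct sets that contain $f^*$ and satisfy (9).

*Proof of claim i).* Let $\epsilon_0=w/(2\sqrt T)$. Take an $\epsilon_0$-net $\mathcal N\subset\mathcal F$ in the Frobenius norm with $|\mathcal N|\le(1+2B/\epsilon_0)^{nd}$, and put $M=4|\mathcal N|/w$. Let $\mathcal L(f)=\prod q(Y-f(X,A))$ be the likelihood of the past data. Call $f\in\mathcal N$ *plausible* if $\mathcal L(f)\ge\max_{\mathcal N}\mathcal L/M$. Let $\mathcal C_k$ consist of the members of $\mathcal F$ within $\epsilon_0$ of a plausible point.

Let $f^\circ\in\mathcal N$ be nearest to $f^*$. If the data were generated by $f^\circ$, then for each $f\in\mathcal N$ both

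$$\frac{\mathcal L(f)}{\mathcal L(f^\circ)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L(f)}{\mathcal L(f^\circ)}}\,\exp\Big(\frac12\sum\mathsf h^2\big(Q_{f(X,A)},Q_{f^\circ(X,A)}\big)\Big)$$

would be nonnegative supermartingales starting at one. By Ville's inequality, all of them would stay below $M$, except with probability $w/2$. By (3), the laws of the first $T$ steps under $f^\circ$ and $f^*$ have Hellinger distance at most $\epsilon_0\sqrt T/2=w/4$. Thus the same bounds hold for these steps under $f^*$, except with probability $3w/4$.

On this event $f^\circ$ is plausible, so $f^*\in\mathcal C_k$. Also, every plausible $f$ has $\sum\mathsf h^2\le3\log M$. By Plancherel's theorem,

$$\mathsf h^2(Q_\theta,Q_0)=\int4\sin^2\big(\langle\theta,y\rangle/2\big)\,\big|\widehat{\sqrt q}(y)\big|^2dy .$$

After division by $|\theta|^2$, this extends to a positive continuous function of $(|\theta|,\theta/|\theta|)$ on the compact set $[0,2B]\times\mathbb S^{n-1}$. It is therefore at least some $c_{q,B}>0$. Every $f\in\mathcal C_k$ then satisfies $\sum|f-f^\circ|^2\le6c_{q,B}^{-1}\log M+1$ on the past data. This gives (9) with $\beta^2\le C_{q,B}\,d\mathsf L$.

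*Proof of claim ii).* Theorem 1 of [19] states that, for a fixed unit vector $v$, with probability at least $1-\delta$ and for all $k$,

$$\Big|V_k^{-1/2}\sum\langle v,\xi\rangle\phi\Big|^2\le\sigma^2\log\frac{\det V_k}{\delta^2\det V_1}.$$

Apply this on a $1/2$-net of the sphere of size at most $5^n$, with $\delta=5^{-n}w/2$. The ridge estimate $\hat\Theta_k=(\sum Y\phi^\top)V_k^{-1}$ then satisfies

$$\|(\hat\Theta_k-\Theta^*)V_k^{1/2}\|_{op}\le1+C\sigma\sqrt{d\mathsf L+n}.$$

Take for $\mathcal C_k$ all members of $\mathcal F$ that satisfy this inequality in place of $\Theta^*$. ∎

## IV. LOWER BOUND

We now show that every $u\in[p/\mathscr T,\rho]$ in the definition of $\Gamma$ gives a hard problem. In that problem, a step with failure probability about $u$ is taken about $p/u$ times per episode. The stopping time limits how small $u$ can be, and the recovery policy limits how large it can be. The factor $d$ comes from the hypercube argument for linear bandits [20, Ch. 24].

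**Theorem 3.** Let $q$ satisfy Assumption 2, and let $p\le1/8$, $\rho\in[p,1]$ and $\mathscr T\ge2$. There is $\zeta=\zeta(q,p,\rho,\mathscr T)>0$ with the following property. For all $d$ and $K$, there is a problem satisfying Assumptions 1–3, with $d$ features and $B=\Lambda=1$, on which

$$\max_{f^*\in\mathcal F}\mathbb E\,\mathcal R(K)\ge2^{-13}\min\{\Gamma d\sqrt K,\ \zeta K\}-4$$

for every algorithm that, for each $f^*\in\mathcal F$, is $p$-safe in all episodes with probability at least $1-1/K$. For standard Gaussian noise one can take $\zeta=1/12$.

*Proof.* *Parameters.* Let $u_0$ attain the maximum defining $\Gamma$.

- Case A: $u_0\le8p$. Put $\ell=\lceil p/u_0\rceil\le\mathscr T$ and $u=4p/\ell$.
- Case B: $u_0>8p$. Put $u=u_0/2$ and $\ell=4p/u<1$.

In both cases $\ell u=4p$, $u\le1/2$ and $u/u_0\in[1/2,4]$. The two monotonicity properties of $I$ give $I(u)/\sqrt{up}\ge\Gamma/2$.

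Choose a function and a direction $v$ that attain at least half of the supremum $I(u)$. Halve the function and add a constant so that its mean is $u$. This yields $g:\mathbb R^n\to[0,1]$ such that $\chi(t)=Q_{tv}g$ satisfies

$$\chi(0)=u,\qquad\iota:=\chi'(0)\ge I(u)/4 .$$

By continuity, there is $\Delta\in(0,1]$ such that $\chi'\ge\iota/2$ and $u/2\le\chi\le2u$ on $[-\Delta,\Delta]$. Put $\zeta=\Delta\iota/u$. These inequalities imply $\zeta\le1$.

For Gaussian noise, take instead $g(y)=\mathbf 1\{\langle v,y\rangle>z\}$, with $z\ge0$ chosen so that $\chi(0)=u$. Then $\iota=I(u)$ and $\chi'(t)=\iota\exp(zt-t^2/2)$. The bounds on Mills' ratio give $(1+z)/3\le\iota/u\le1+z$. Hence $\Delta=1/(4+4z)$ is admissible, and $\zeta\ge1/12$.

*The problem.* Let $\delta=\min\{\Delta/d,\ 1/(16\sqrt{K\ell})\}$. An action consists of a vector $a\in\{\pm1\}^d$ and a command, *go* or *stop*. The models are indexed by $\omega\in\{\pm1\}^d$. At certain *test states*, $f_\omega=-\delta\langle\omega,a\rangle v$ for either command, and elsewhere $f_\omega=0$. With $\phi=a/\sqrt d$ at test states and $\phi=0$ elsewhere, the parameter has norm $d\delta\le1$. A *trial* is a step from a test state that enters $U$ with probability $g(Y_t)$.

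In Case A there are $\ell$ test states in a row, and the first is $\bar x$. Stopping leads to $E$ with no reward. Going earns $1/\ell$ and is a trial. If the trial does not fail, the process moves to the next state, or to $E$ after the last one. The recovery policy stops with the proposed vector $a$, and has zero risk.

In Case B the initial state is not a test state. Stopping there leads to $E$ with no reward. Going earns $1$ and leads to a test state with probability $\ell$, and otherwise to $E$. At the test state every action is a trial with no reward, after which the episode ends. The recovery policy stops at $\bar x$ and executes the proposed action at the test state. Its risk is at most $2u\le\rho$.

In both cases the baseline stops at once, and the assumptions hold with $\Lambda=1$. The value of any policy is its expected number of trials divided by $\ell$, and its risk is at most $2u\ell=8p$. Let $\kappa=\chi(-d\delta)\in[u/2,u]$. A trial with vector $a$ fails with probability

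$$\chi(-\delta\langle\omega,a\rangle)\ge\kappa+\iota\delta\,\#\{i:a_i\ne\omega_i\}.\tag{10}$$

The policy that always goes with $a=\omega$ has risk $S=\ell\kappa J$ and value $J\ge1-S$. Thus $J\ge1/(1+4p)\ge1/2$. Mixing it with the baseline shows that

$$J^*\ge J_0:=\frac p{\ell\kappa}\in\Big[\frac14,\frac12\Big].$$

*Reduction to testing.* From a run of the algorithm we form a guess $\mathsf a\in\{\pm1\}^d\cup\{\emptyset\}$. Choose an episode uniformly at random.

- In Case A, choose a test state uniformly and output the vector of the trial made there in that episode.
- In Case B, simulate that episode's policy, with *go* leading to the test state for certain, and output the vector it chooses there. This requires no knowledge of $\omega$.

Output $\emptyset$ if there is no trial. In both cases, $\mathbb P_\omega[\mathsf a=a]$ is the expected total number of trials with vector $a$, divided by $K\ell$.

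The expected average value is therefore $\bar J_\omega=\mathbb P_\omega[\mathsf a\ne\emptyset]$. The expected average risk is at most $p+8p/K$. With $M_\omega=\sum_i\mathbb P_\omega[\mathsf a_i=-\omega_i]$, inequality (10) gives $\ell\kappa\bar J_\omega+\ell\iota\delta M_\omega\le p+8p/K$. Hence

$$\mathbb E_\omega\mathcal R(K)\ge K(J_0-\bar J_\omega)\ge\frac{K\iota\delta}uM_\omega-4 .\tag{11}$$

Let $\omega'$ differ from $\omega$ only in coordinate $i$. By (3), one observation at a test state has affinity at least $1-\delta^2/2$ between these two models. One episode then has affinity at least $1-\ell\delta^2/2$. Indeed, in Case A it contains at most $\ell$ such observations. In Case B the two laws agree until the test state, which is reached with probability at most $\ell$.

The laws of the whole run thus have Hellinger distance at most $\delta\sqrt{K\ell}\le1/16$. By (4),

$$\mathbb P_\omega[\mathsf a_i=-\omega_i]+\mathbb P_{\omega'}[\mathsf a_i=-\omega'_i]\ge\bar J_\omega-\frac1{16}.$$

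Let $\bar J$ and $\bar M$ be the averages of $\bar J_\omega$ and $M_\omega$ over $\omega$. We obtain $\bar M\ge\frac d2(\bar J-\frac1{16})$.

If $\bar J\le1/8$, the average regret is at least $K/8$, which suffices. Otherwise $\bar M\ge d/32$, and by (11) the average regret is at least

$$\frac{K\iota\delta d}{32u}-4=\min\Big\{\frac{\zeta K}{32},\ \frac{\iota\,d\sqrt K}{1024\sqrt{up}}\Big\}-4 .$$

Since $\iota/\sqrt{up}\ge\Gamma/8$, the theorem follows. ∎

Fix $q,B,\Lambda,p,\rho,\mathscr T$ and $d$. Let $\mathcal R^*(K)$ be the minimax expected regret over the problems that satisfy Assumptions 1–3 and the hypothesis of Lemma 5. The minimum is over algorithms that are safe in the sense of Theorem 3.

**Corollary 1.** For $p\le1/8$ and $K\ge3$,

$$2^{-13}\min\{\Gamma d\sqrt K,\ \zeta K\}-4\ \le\ \mathcal R^*(K)\ \le\ C_{q,B}\sqrt\Lambda\;\Gamma d\sqrt K\,\log(K\mathscr T).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, apply Theorem 2 and Lemma 5 i) with $w=1/K$. The exceptional event contributes at most $2$. Since $\mathcal R(K)\le K$, the second term in Theorem 2 may be replaced by a constant times $\min\{K,\Lambda\bar\Gamma^2\mathcal E'\}\le\bar\Gamma\sqrt{\Lambda K\mathcal E'}$. Finally, $1\le\bar\Gamma\le\Gamma/I(1)$. ∎

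**Remark 3.** Some condition such as (2) is needed even when the safe action has zero risk. Consider a single step with standard Gaussian noise, and let $z_p$ be its upper $p$-quantile. *Stop* earns nothing and reveals nothing. *Go* earns $1$ and fails if $Y_0>0$, where the mean of $Y_0$ is either $0$ or $-z_p$.

In the first model, a safe policy goes with probability at most $2p$. The two models are indistinguishable until the first *go*. So, in either model, an algorithm that is safe with probability $1-w$ stops in each of the first $k$ episodes with probability at least $1-w-2pk$. In the second model $J^*=1$, and for $w\le1/4$ the regret is $\Omega(\min\{K,1/p\})$.

## V. ILLUSTRATING EXAMPLES

If the score $s_v$ is bounded, then $I(u)$ is of order $u$ on $(0,1]$. For a symmetric log-concave density on $\mathbb R$ the score is monotone, so half-lines are optimal in Definition 1. Thus $I(u)=q(z_u)$ for $u\le1/2$, where $z_u$ is the upper $u$-quantile. The standard Gaussian profile is the same in every dimension. We obtain the following orders, with constants that depend on the noise law.

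| Noise | $I(u)$ | $\Gamma$ | $\Gamma$ at $\rho=p$ |
|---|---|---|---|
| Laplace, logistic, Student | $u$ | $\sqrt{\rho/p}$ | $1$ |
| Gaussian | $u\sqrt{\log(2/u)}$ | $\sqrt{(\rho/p)\log(2/\rho)}$ | $\sqrt{\log(2/p)}$ |
| $\propto(1-y^2)_+^{\alpha-1}$, $\alpha>2$, rescaled | $u^{1-1/\alpha}$ | $\rho^{1/2-1/\alpha}p^{-1/2}$ | $p^{-1/\alpha}$ |

At $\rho=1$, every row gives $p^{-1/2}$. The shape of the noise therefore helps only when a safe action is available. Among these laws, the bounded noise is the hardest. Near the edge of its support, a small model error changes a rare probability by a large factor.

In these rows the stopping time does not affect the order of $\Gamma$, but for other laws it can. Take $\rho=p$ and the mixture $(1-p^2)\,\mathcal N(0,2)+p^2\,\mathcal N(z,2p^2)$ with $z$ large. Its Fisher information is at most one, by convexity. The function $g=\mathbf 1\{y>z\}$ gives $I(p^2)\ge p/\sqrt{4\pi}$. Hence $\Gamma\ge\sqrt{\mathscr T/(4\pi)}$ for all $\mathscr T\le1/p$.

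For a control example, consider the altitude dynamics

$$X_{t+1}=X_t+A_t+\Theta\phi(X_t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,1),$$

with $d$ arbitrary features satisfying $|\phi|\le1$, and $|\Theta|\le B$. The forbidden set is $\{x\le0\}$. The episode ends at a target, or at the latest after $\mathscr T$ steps. Let the rewards be any function with values in $[0,1/\mathscr T]$, for instance one that favours low altitude.

The thrust $a^{safe}=B+\sqrt{2\log(2\mathscr T/p)}$ fails with probability at most $p/(2\mathscr T)$ per step from any $x>0$. If this thrust is available, Assumption 3 holds with $\rho=p$ and $\Lambda=1$. Theorem 2 and Lemma 5 ii) give

$$\mathcal R(K)\le C\,d\,\mathsf L\sqrt{K\log(2/p)}$$

with probability at least $1-2w$. Once $K\ge C\,d^2\mathsf L^2\log(2/p)/\varepsilon^2$, the uniform mixture of the deployed policies is $p$-safe and $\varepsilon$-optimal. The probability of even one failure during the whole learning phase is at most $Kp+w$.

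To give a sense of scale, take Gaussian noise and $p=10^{-9}$. Then $\Gamma$ is about $6$ for $\rho=p$, about $160$ for $\rho=10^{-6}$, and about $2\times10^4$ for $\rho=1$. The inverse safety margin is at least $10^9$.

## VI. CONCLUSION AND FUTURE WORK

We have determined, up to one logarithm, the minimax regret of $p$-safe learning for nonlinear systems with linear features and a stochastic stopping time. The safety level, the reliability of the safe action, the stopping time and the noise enter through the single quantity $\Gamma$. For Gaussian noise, a reliable and informative safe action reduces it from order $p^{-1/2}$ to order $\sqrt{\log(1/p)}$.

The result uses a known noise density and the observation $Y_t$, so it does not cover unstructured finite MDPs. Our policies also use memory, whereas those of [1] are stationary. It remains open whether stationary policies attain the same rate, what happens when the noise tails must be learned, and for which systems the planning oracle can be implemented efficiently.
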